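# Gaussian conditional probability for the band-limited nonlinear Schrödinger channel with eight strong edge tones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear Schrödinger equation with additive white noise, restricted to $M$ Fourier modes that fill one frequency band. We prove that eight strong tones in the outermost modes cancel the Kerr effect in the rest of the band, including the mixing of signal with noise. For every signal of peak amplitude at most $\rho$, an explicit transformation of the output is, with high probability, within $\rho^{-1/2}$ of the output of a linear Gaussian channel, up to a common phase and delay. The dispersion and noise power of that channel exceed the physical ones by a factor that can be made arbitrarily close to one. The result holds for all large $\rho$, hence for an arbitrarily large nonlinear phase $\rho^2$. It requires tones whose power is a fixed large power of $\rho$, and frames with $M\le\exp(\rho^\varepsilon)$. If also $M\gg\log\rho$, users who share the band without cooperating approach the Shannon rate of the linear channel.

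PACS numbers: 05.10.Gg, 89.70.-a, 42.65.-k

---

Light in an amplified optical fibre obeys the nonlinear Schrödinger equation (NLSE) with additive noise. All limits on communication through the fibre are determined by the conditional probability $P[Y|X]$ of the output $Y$ given the input $X$. In a linear fibre this probability is Gaussian. The Kerr effect mixes the signals of different users with each other and with the noise, and the rates of conventional systems stop growing at high power [1,2]. Terekhov, Vergeles and Turitsyn [3] represented $P[Y|X]$ as a path integral over the modes of a finite band. They calculated the first correction to the Gaussian law in the nonlinear phase $\tilde\gamma\ll1$. Other results concern weak nonlinearity [4], zero or small dispersion [5,6], and solitons [7].

The restriction to a finite band describes a fibre with an ideal distributed filter. The solvability of the filtered channel was raised as a problem in Ref. [8]. Its capacity per mode is at most $\log(1+\mathrm{SNR})$ [9], and suitably separated passbands do not exchange energy [10]. For time-sampled split-step models, the known high-power limits are channels with multiplicative noise, in which the phases or all degrees of freedom but one are lost [11,12].

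In this Letter we show that the Gaussian law reappears at $\tilde\gamma\gg1$ if the input contains eight suitable strong tones. No change is made to the channel. First we calculate how one pair of tones at the band edges renormalizes the interaction of the remaining modes. Next we prove that four such steps can make the interaction vanish. We then obtain the conditional law of the output, for frames up to a stretched exponential length, and apply it to independent users. The two longer proofs are given in the Supplementary Material.

The use of nonresonant three-wave processes to offset a Kerr coefficient is known from cascaded quadratic optics [13] and Josephson circuits [14]. Our reduction near a pair of tones follows the treatment of a plane wave in Ref. [15]. The special role of a sharp spectral edge is familiar from the cubic Szegő equation [16]. What is new here is that the interaction of all the remaining modes is described by three numbers, and that the input alone can set all three to zero.

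Consider the discrete model of Ref. [3]. The signal has period $T$ and consists of $M=2n+1$ modes spanning a band $W$, where $n$ is an integer or a half-integer. The fibre has length $L$, dispersion $\beta_2$, Kerr coefficient $\gamma\ne0$ and noise intensity $Q$. We measure distance in units of $L$, time in units of $T/2\pi$ and power in units of $(|\gamma|L)^{-1}$. We count frequencies from the centre of the band, which changes the output only by a phase and a delay, and we conjugate the field if $\gamma>0$.

Let $E_n$ be the space of sums $\psi(t)=\sum\psi_ke^{ikt}$ over $k=-n,-n+1,\dots,n$. Let $\Pi$ be the projection on $E_n$, and $\hat k=-i\partial_t$. The channel is

$$
d\psi=-i\big[b\hat k^2\psi+\Pi(|\psi|^2\psi)\big]dz+d\xi,\qquad X=\psi(0),\quad Y=\psi(1). \tag{1}
$$

The $\xi_k$ are independent complex Brownian motions with $\mathbb E|\xi_k(z)|^2=Nz/M$, and

$$
N=|\gamma|QL^2M/T,\qquad |b|n^2=|\beta_2|LW^2/8 .
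$$

We keep $N$ and $|b|n^2$ in fixed compact subsets of $(0,\infty)$ and $[0,\infty)$. Neither has to be small, and $b$ may have either sign.

We write $\langle\cdot\rangle$ for the average over $0\le t\le4\pi$, and $\|\psi\|=\max_t|\psi(t)|$. The power $\langle|X|^2\rangle$ is the parameter $\tilde\gamma$ of Ref. [3]. Phase rotations and delays are denoted by $G_\theta=\exp[i(\theta_0+\theta_1\hat k)]$.

We need a larger family of equations. Let $U_-(\psi)$, $U_0(\psi)$ and $U_+(\psi)$ be the mean squares of the parts of $\psi^2$ with negative, zero and positive frequencies. For real $c=(c_-,c_0,c_+)$ put

$$
H_{c,b}=b\langle|\hat k\psi|^2\rangle+\tfrac12\,(c_-U_-+c_0U_0+c_+U_+),\qquad (V_{c,b})_k=-i\frac{\partial H_{c,b}}{\partial\bar\psi_k}. \tag{2}
$$

The drift in Eq. (1) is $V_{c,b}$ with $c=(1,1,1)$. Each field $V_{c,b}$ commutes with $G_\theta$ and conserves

$$
J_\pm=\tfrac12\sum_k(1\pm k/n)|\psi_k|^2 .
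$$

Let us place tones of amplitudes $aA$ and $aB$ in the modes $-n$ and $n$, where $A,B>0$ and $a\gg1$. Define

$$
\begin{aligned}
&\omega_-=c_-A^2+2c_0B^2,\qquad \omega_+=c_+B^2+2c_0A^2,\qquad \nu=\tfrac12(\omega_--\omega_+),\\
&\Delta=2c_-A^2+2c_+B^2-\tfrac12(\omega_-+\omega_+),\qquad g=2c_0AB .
\end{aligned} \tag{3}
$$

If $|\Delta|>|g|$, we also put

$$
\Omega=\operatorname{sgn}(\Delta)\sqrt{\Delta^2-g^2},\qquad K=\Delta/\Omega,\qquad Z=g/\Omega .
$$

We define $C>0$ and $S$ by $C^2-S^2=1$ and $2CS=Z$, so that $C^2+S^2=K$. The pair $(A,B)$ is called *admissible* for $c$ if $|\Delta|>|g|$ and either $|\nu/\Omega|\notin\{0,1,2,3\}$ or $c_-=c_+=0$.

The three-wave amplitudes are

$$
\begin{aligned}
h_1&=c_-AC(C^2+2S^2)-c_+BS(2C^2+S^2), & h_3&=CS(c_+BS-c_-AC),\\
h_{-1}&=c_+BC(C^2+2S^2)-c_-AS(2C^2+S^2), & h_{-3}&=CS(c_-AS-c_+BC).
\end{aligned} \tag{4}
$$

Put $T_{\pm1}=h_{\pm1}^2/(\Omega\mp\nu)$ and $T_{\pm3}=9h_{\pm3}^2/(3\Omega\mp\nu)$. All four are taken to be zero if $c_-=c_+=0$. The renormalized coefficients are

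$$
\begin{aligned}
c'_\mp&=c_\mp C^2(C^2+2S^2)+c_\pm S^2(S^2+2C^2)-2T_{\pm3}-2T_{\pm1}-4T_{\mp1},\\
c'_0&=c_0K^2-\tfrac38(c_-+c_+)Z^2+c_0^2K^2(A^2+B^2)/\Delta-4T_1-4T_{-1}.
\end{aligned} \tag{5}
$$

They depend neither on $M$ nor on the dispersion.

To state what these coefficients mean, let $\psi^\circ\in E_{n-1}$ be $\psi$ with its two outermost modes deleted. Let $\varphi=\arg(\psi_{-n}\psi_n)$, and define

$$
\mathcal B\eta=C\eta^\circ+Se^{i\varphi}\,\overline{\eta^\circ},\qquad \mathcal R(\psi)=\mathcal B\psi . \tag{6}
$$

Let $\mathcal D(a,r)$ be the set of $\psi\in E_n$ with

$$
\|\psi^\circ\|\le r,\qquad |J_--a^2A^2|\le ar,\qquad |J_+-a^2B^2|\le ar .
$$

The symbol $D$ denotes the real derivative, measured in the operator norm induced by $\|\cdot\|$. We write $\tilde O(x)$ for $O(x\log^pM)$ with an absolute exponent $p$. Implied constants never depend on $M$, $a$ or $r$.

**Lemma 1.** *Let $(A,B)$ be admissible for $c$, let $a$ be large, and let $1\le r\le a^{1/3}$. There are a smooth map $\Psi:\mathcal D(a,r)\to E_{n-1}$ commuting with all $G_\theta$, and real functions $\lambda_0,\lambda_1$, such that*

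$$
D\Psi\cdot V_{c,b}=V_{c',Kb}(\Psi)-i(\lambda_0+\lambda_1\hat k)\Psi+\tilde O(r^4/a), \tag{7}
$$

$$
\Psi-\mathcal R=\tilde O(r^2/a),\qquad D\Psi-\mathcal B=\tilde O(r/a),\qquad D^2\Psi=\tilde O(1/a), \tag{8}
$$

$$
D\varphi\cdot V_{c,b}=\tilde O(a^2),\qquad D\varphi\cdot V_{c,b}+2\lambda_0=2\Omega a^2+\tilde O(ar). \tag{9}
$$

The proof is in Part A of the Supplementary Material. By Eq. (7), the inner modes again obey an equation of the family (2). We can therefore place a weaker pair of tones at the new edges and repeat the step.

**Lemma 2.** *For every $f>0$, four admissible steps (5) take $c=(1,1,1)$ to $(0,0,0)$, with*

$$
F=K_1K_2K_3K_4<1+f .
$$

*Proof.* In the first step take $A^2+B^2=1$ with $B$ small, and put $R=\sqrt{3K^2+1}$. Then $R>2$, and $R\to2$ as $B\to0$. Equations (3) and (4) give

$$
\Omega=\frac1{2K},\qquad A^2-B^2=\frac R{2K},\qquad \nu=-\frac{R}{4K},\qquad ABZ=\frac{K^2-1}{4K},
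$$

$$
h_{\pm1}^2=\frac{R^2(R\pm2)(R\mp1)}{16K},\qquad h_{\pm3}^2=\frac{(R^2-4)(R\pm1)(R\pm2)}{144K}.
$$

The pair is admissible for $2<R<4$, and Eq. (5) yields

$$
c'_\mp=\frac{\pm7R^3+26R^2\pm10R-4}{2(6\pm R)},\qquad c'_0=\frac{11R^2}4,\qquad c'_--c'_0=\frac{(R-2)^2(3R-2)}{4(R+6)}. \tag{10}
$$

Thus $(c'_-,c'_+)\to(11,3)$ as $B\to0$, while $c'_--c'_0$ is positive and tends to zero.

Now consider any triple with a small difference $e=c_--c_0>0$, and put $w=c_+-4c_-$. Let $c_-$, $c_+$ and a parameter $x$ range over a compact set on which $c_-\ne0$ and $xw(w-x)>0$. We choose

$$
A=1,\qquad B^2=y=\frac{2ex}{w(w-x)} .
$$

Then

$$
\Omega=\tfrac12c_-+O(e),\qquad \nu=-\tfrac12c_-+O(e),\qquad K=1+O(e),
$$

$$
S=\sqrt y\,[2+O(e)],\qquad h_{-1}=\sqrt y\,[w+O(e)].
$$

Since $\Delta+\nu=2e+c_+y$ and $\Omega=\Delta-4c_-y+O(e^2)$, we have

$$
\Omega+\nu=2e+wy+O(e^2)=\frac{2ew}{w-x}+O(e^2)\ne0 .
$$

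The pair is therefore admissible. Moreover $T_{-1}=x+O(e)$, $T_1=c_-+O(e)$ and $T_{\pm3}=O(e)$. We claim that

$$
c'_-=-c_--4x+O(e),\qquad c'_+=w-2x+O(e),\qquad c'_--c'_0=9e+O(e^2). \tag{11}
$$

The first two relations follow at once from Eq. (5). The difference $c'_--c'_0$ does not contain $T_{-1}$, so it is a smooth function of $(e,y)$ near the origin. By homogeneity we may take $c_-=1$. At $y=0$ the difference equals

$$
2+e-\frac{(1-e)^2}{1/2+e}=9e+O(e^2).
$$

At $e=0$, to first order in $y$, the first two terms of $c'_-$ sum to $1+(16+8c_+)y$, and

$$
T_3=18y,\qquad T_1=1+(34-10c_+)y,\qquad Z^2=K^2-1=16y,\qquad \frac{K^2(1+y)}{\Delta}=2+(38-6c_+)y .
$$

The coefficient of $y$ in the difference is

$$
(16+8c_+)-36+(68-20c_+)-16+(6+6c_+)-(38-6c_+)=0 .
$$

This proves Eq. (11).

We use such a step twice after the first one, with $x_2$ near $5/24$ and $x_3$ near $71/24$. In the second step $w$ is close to $-41$. In the third step $w$ is close to $3+14x_2\approx71/12$. The condition $xw(w-x)>0$ holds in both cases, and the difference $c_--c_0$ stays small and positive by Eq. (11).

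After the third step, $(c_-,c_+)$ is a continuous function of $(x_2,x_3)$. As the amplitude $B$ of the first step tends to zero, this function converges, uniformly near $(5/24,71/24)$, to

$$
(11+4x_2-4x_3,\;\;3+14x_2-2x_3).
$$

This affine map is invertible and vanishes at $(5/24,71/24)$. By Brouwer's fixed point theorem, the exact function has a zero near that point for every sufficiently small $B$.

At this zero $c=(0,c_0,0)$, and $c_0\ne0$ by the last relation in Eq. (11). In the fourth step take $A=1$ and a small $B$. The pair is admissible and $\Delta=-c_0(A^2+B^2)$, so Eq. (5) gives $c'=(0,0,0)$. Each $K_j$ can be made as close to one as we wish. ∎

We can now specify the transmitter and the receiver. Fix the constants $A_j,B_j,C_j,S_j$ given by Lemma 2. For a large number $\rho$ put

$$
a_5=\rho,\qquad a_j=\rho\,a_{j+1}^4,\qquad n_j=n+1-j\qquad(j=1,\dots,4).
$$

Define

$$
\mathcal T_jv=a_j\big(A_je^{-in_jt}+B_je^{in_jt}\big)+C_jv-S_j\bar v ,
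$$

and let $\mathcal R_j:E_{n_j}\to E_{n_j-1}$ be the map (6) of the $j$th step. Note that $\mathcal R_j\mathcal T_jv=v$. A signal $s\in E_{n-4}$ is sent and received as

$$
X=\mathcal T_1\mathcal T_2\mathcal T_3\mathcal T_4\,s,\qquad \tilde Y=\mathcal R_4\mathcal R_3\mathcal R_2\mathcal R_1\,Y . \tag{12}
$$

Thus $X$ consists of eight fixed tones and a fixed linear combination of $s$ and $\bar s$. For $\|s\|\le\rho$ its power is $(1+o(1))\rho^{682}$. We have not tried to optimize this exponent. Our main result is the following.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\rho$ be sufficiently large, let $9\le M\le\exp(\rho^\varepsilon)$, and let $s\in E_{n-4}$ satisfy $\|s\|\le\rho$. On an extension of the probability space there are a random $\chi\in\mathbb R^2$ and a random $\zeta\in E_{n-4}$, whose coefficients are independent circular Gaussian variables of variance $FN/M$, such that*

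$$
\big\|\,G_\chi\tilde Y-e^{-iFb\hat k^2}s-\zeta\,\big\|\le\rho^{-1/2} \tag{13}
$$

*with probability at least $1-\exp(-\rho^\varepsilon)$. The threshold for $\rho$ does not depend on $M$ or $s$.*

The proof is in Part B of the Supplementary Material. In the sense of Eq. (13), the aligned output $Y'=G_\chi\tilde Y$ is described by

$$
P[Y'|s]=\Big(\frac{M}{\pi FN}\Big)^{M-8}\exp\Big\{-\frac M{FN}\sum_k\big|Y'_ke^{iFbk^2}-s_k\big|^2\Big\}. \tag{14}
$$

This is the conditional probability of Ref. [3] at $\gamma=0$, with $Q$ and $\beta_2$ multiplied by $F$. Backpropagation removes only the deterministic part of the nonlinear distortion. Equation (13) also removes the interaction of the signal with the noise, and of the noise with itself.

Let us apply this result to wavelength-division multiplexing. Suppose that one user occupies a set $\mathcal U$ of inner modes, with $|\mathcal U|\ge\kappa M$ for a fixed $\kappa>0$. His signal $s^{\mathcal U}$ has independent circular Gaussian coefficients of variance $P_s/M$, where $1\le P_s\le\rho$.

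The other users send a signal $s'$ in the remaining inner modes. We assume only that $s'$ is independent of $s^{\mathcal U}$ and of the noise, and that $\|s'\|\le\rho/2$ outside an event of probability $\exp(-\rho^\varepsilon)$. Gaussian signals with the same variance per mode satisfy this assumption.

Since $X$ is an affine function of $s=s^{\mathcal U}+s'$, each user forms his contribution separately. Let $Y_{\mathcal U}$ consist of the output modes in $\mathcal U$, the mirror modes $-\mathcal U$, and the eight outer modes.

**Theorem 2.** *Under these assumptions, with $\rho$ and $M$ as in Theorem 1, the mutual information satisfies*

$$
\frac{I(s^{\mathcal U};Y_{\mathcal U})}{|\mathcal U|}\ge\log\Big(1+\frac{P_s}{FN}\Big)-O\Big(\rho^{-1/2}+\frac{\log(M\rho)}M\Big). \tag{15}
$$

*Proof.* Apply Theorem 1 conditionally on $s$. When $\|s\|>\rho$, take $\chi=0$ and an independent Gaussian $\zeta$ with the same law. The conditional law of $\zeta$ does not depend on $s$, so $\zeta$ is independent of $s$.

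Let $\mathcal E$ be the event that Eq. (13) holds and $\|s\|,\|\zeta\|\le\rho$. By Theorem 1 and Gaussian tail bounds, its complement has probability $O(e^{-\rho^\varepsilon})$. Give the receiver the indicator of $\mathcal E$, and the value $\hat\chi$ of $\chi$ modulo $4\pi$ rounded to accuracy $\rho^{-2}/M$. This side information has entropy $O(\log(M\rho))$.

The modes of $\tilde Y$ in $\mathcal U$ are determined by $Y_{\mathcal U}$. On $\mathcal E$, estimate $s^{\mathcal U}$ by the restriction to $\mathcal U$ of

$$
\frac{P_s}{P_s+FN}\,e^{iFb\hat k^2}G_{\hat\chi}\tilde Y .
$$

Outside $\mathcal E$, use the estimate zero. By Eq. (13), the root mean square error is at most $\sqrt d+O(\rho^{-1/2})$, where

$$
d=\frac{|\mathcal U|}M\,\frac{P_sFN}{P_s+FN}
$$

is bounded away from zero. A Gaussian maximizes entropy at a given mean square. With the side information, the mutual information is therefore at least $|\mathcal U|\,[\log(1+P_s/FN)-O(\rho^{-1/2})]$. Subtracting the entropy of the side information gives Eq. (15). ∎

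For $M\gg\log\rho$ every user thus approaches the Shannon rate of the channel (14), however large the data power $P_s$ is. No cooperation or backpropagation is needed. This agrees with the upper bound of Ref. [9], in which the power of the tones is counted as well.

To summarize, eight tones added to the input make the band-limited NLSE act on all other modes as a linear fibre, with almost the original dispersion and noise. The result is one of principle, since it relies on a sharp band edge and on very strong tones. It approximates the law of the output in the sense of Eq. (13), and does not give the density of very rare events. It covers frames of up to $\exp(\rho^\varepsilon)$ modes. The limit $M\to\infty$ at a fixed tone power is not covered, because rare peaks of the noise then become comparable with the tones.

---

# Supplementary Material

## A. Proof of Lemma 1

Uniformity in $M$ comes from three standard facts:

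- The maps $G_\theta$ preserve $\|\cdot\|$.
- Bernstein's inequality gives $\|\hat k\psi\|\le n\|\psi\|$ on $E_n$.
- The projection on an interval of $O(M)$ frequencies has norm $O(\log M)$, by the bound on the Dirichlet kernel.

Every polynomial map below is built from a bounded number of products, conjugations, averages, multiplications by $e^{\pm int}$, operators $\hat k/n$ and such projections. The corresponding real multilinear maps therefore have norm $\tilde O(1)$.

*Elimination of the tones.* Write

$$
\psi=G_\theta\big(\sqrt{I_-}\,e^{-int}+\sqrt{I_+}\,e^{int}+u\big),\qquad u\in E_{n-1},
$$

so that $\varphi=2\theta_0$. Put

$$
m=\langle|u|^2\rangle,\qquad \mu=\sum_k(k/n)|u_k|^2,\qquad q=\langle u^2\rangle .
$$

Then $I_\pm=J_\pm-(m\pm\mu)/2$, and

$$
\sum_k\operatorname{Im}(\bar\psi_kd\psi_k)=\sum_k\operatorname{Im}(\bar u_kdu_k)+(J_++J_-)\,d\theta_0+n(J_+-J_-)\,d\theta_1 .
$$

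These coordinates are thus canonical, and $u$ obeys Hamilton's equations at fixed $J_\pm$. Separating the three parts of $\psi^2$, we find

$$
\begin{aligned}
H_{c,b}(\psi)={}&\tfrac12c_-I_-^2+\tfrac12c_+I_+^2+2c_0I_-I_++2(c_-I_-+c_+I_+)m+2c_0\sqrt{I_-I_+}\operatorname{Re}q\\
&+2\operatorname{Re}\big\langle e^{int}\big(c_-\sqrt{I_-}\,u^2\bar u+c_+\sqrt{I_+}\,u\bar u^2\big)\big\rangle+bn^2(I_-+I_+)+H_{c,b}(u).
\end{aligned}
$$

Until the last step of the proof, let $A$ and $B$ stand for $\sqrt{J_-}/a$ and $\sqrt{J_+}/a$. They differ from the prescribed values by $O(r/a)$, so they remain admissible. All coefficients depend smoothly on them.

Substituting for $I_\pm$ and expanding gives

$$
H_{c,b}(\psi)=\text{const}+a^2H_2+aH_3+H_4+H_{\rm rem}.
$$

The field of $H_{\rm rem}$ is $\tilde O(r^4/a)$, and

$$
\begin{aligned}
H_2&=\Delta m+\nu\mu+g\operatorname{Re}q,\\
H_3&=2\operatorname{Re}\big\langle e^{int}(c_-A\,u^2\bar u+c_+B\,u\bar u^2)\big\rangle,\\
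H_4&=H_{c,b}(u)-bn^2m+\Big[\frac{c_0}2-\frac78(c_-+c_+)\Big]m^2-\frac{c_0(A^2+B^2)}{2AB}\,m\operatorname{Re}q+\mu\,\ell .
\end{aligned} \tag{A1}
$$

Here $\ell$ is a linear form in $m$, $\mu$ and $\operatorname{Re}q$ with bounded coefficients.

The substitution $u=Cv-S\bar v$ is canonical. It preserves $\mu$ and $\operatorname{Im}q$, and gives

$$
m(u)=Km(v)-Z\operatorname{Re}q(v),\qquad \operatorname{Re}q(u)=K\operatorname{Re}q(v)-Zm(v). \tag{A2}
$$

Hence $H_2=\Omega m(v)+\nu\mu(v)$. Expanding the cubic terms, we obtain

$$
H_3=\sum_{j=\pm1,\pm3}(F_j+\bar F_j),\qquad F_j=h_j\big\langle e^{int}v^{(3+j)/2}\,\bar v^{(3-j)/2}\big\rangle ,
$$

with the amplitudes (4). Let $V_3$ and $V_4$ be the fields of $H_3$ and $H_4$. Along the flow of $V_{c,b}$,

$$
\dot v=a^2\Lambda v+aV_3(v)+V_4(v)+\tilde O(r^4/a),\qquad \Lambda=-i(\Omega+\nu\hat k/n). \tag{A3}
$$

*Removal of the oscillating terms.* We say that a polynomial field $\phi$ has type $(j,l)$ if

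$$
\phi(G_\theta v)=e^{i(j\theta_0+ln\theta_1)}G_\theta\,\phi(v).
$$

On such a field, the operator $\mathcal L\phi=D\phi\cdot\Lambda v-\Lambda\phi$ acts as multiplication by $-i(j\Omega+l\nu)$. A component of a given type is extracted by averaging over $\theta$, which does not increase the norm. We denote the component of type $(0,0)$ by $[\phi]$, and use the same brackets for the $G_\theta$-average of a function.

The field $V_3$ contains only types with $j=\pm1,\pm3$ and $l=\pm1$. By admissibility, the equation $\mathcal L\phi_2=-V_3$ can be solved. Its solution is the Hamiltonian field of

$$
\Phi=\sum_j\frac{F_j-\bar F_j}{i(j\Omega-\nu)} .
$$

The field $W_4=V_4+D\phi_2\cdot V_3$ contains only types with $j\in\{0,\pm2,\pm4\}$ and $l\in\{0,\pm2\}$. By admissibility we can also solve $\mathcal L\phi_3=[W_4]-W_4$. If $c_-=c_+=0$, then $V_3=0$ and we take $\phi_2=0$. In that case only $l=0$ occurs, and $\Omega\ne0$ suffices.

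Put $\tilde v=v+a^{-1}\phi_2(v)+a^{-2}\phi_3(v)$. Differentiating and using Eq. (A3), we get

$$
\dot{\tilde v}=a^2\Lambda\tilde v+[W_4](\tilde v)+\tilde O(r^4/a). \tag{A4}
$$

Indeed, the terms containing $\Lambda$ combine exactly. Every omitted term, including $[W_4](v)-[W_4](\tilde v)$, is a sum of terms $\tilde O(r^3(r/a)^j)$ with $j\ge1$.

*Calculation of the average.* The operator $\mathcal L$ obeys the Leibniz rule for the product $D\phi\cdot\phi'$. Hence

$$
D\phi_2\cdot V_3+DV_3\cdot\phi_2=-\mathcal L(D\phi_2\cdot\phi_2),
$$

and this field has zero average. It follows that $[D\phi_2\cdot V_3]=\frac12[D\phi_2\cdot V_3-DV_3\cdot\phi_2]$. Thus $[W_4]$ is the Hamiltonian field of $[H_4]+\frac12[\{\Phi,H_3\}]$, where

$$
\{\Phi,H\}=-i\sum_k\big(\partial_{v_k}\Phi\,\partial_{\bar v_k}H-\partial_{\bar v_k}\Phi\,\partial_{v_k}H\big).
$$

Only the brackets of $F_j$ with $\bar F_j$ survive the average, so

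$$
\tfrac12[\{\Phi,H_3\}]=\sum_j\frac1{j\Omega-\nu}\sum_{|k|\le n-1}\big(|\partial_{\bar v_k}F_j|^2-|\partial_{v_k}F_j|^2\big). \tag{A5}
$$

Let $U_\pm$ and $U_0$ now be evaluated at $v$, and put $U=U_-+U_0+U_+=\langle|v|^4\rangle$. We write $\doteq$ for equality up to a polynomial of degree at most two in $m(v)$ and $\mu(v)$.

The factor $e^{int}$ moves exactly the negative frequencies of $v^2$, $|v|^2$ or $\bar v^2$ into the range $|k|\le n-1$. This is where we use the position of the tones at the band edges. The mean squares of these three negative-frequency parts are $U_-$, $(U-m^2)/2$ and $U_+$. The inner sums in Eq. (A5) for $j=3,1,-1,-3$ are therefore, in the sense of $\doteq$,

$$
-9h_3^2U_-,\qquad h_1^2(U_--2U),\qquad h_{-1}^2(2U-U_+),\qquad 9h_{-3}^2U_+ .
$$

Consequently

$$
\tfrac12[\{\Phi,H_3\}]\doteq-T_3U_--T_1(2U-U_-)-T_{-1}(2U-U_+)-T_{-3}U_+ . \tag{A6}
$$

To average $H_4$ we use Eq. (A2) and $u^2=C^2v^2-Z|v|^2+S^2\bar v^2$. They give

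$$
\begin{aligned}
&[U_\mp(u)]\doteq C^4U_\mp+S^4U_\pm+\tfrac12Z^2U, &&[U_0(u)]\doteq\tfrac12(K^2+1)U_0,\\
&[m(u)^2]\doteq\tfrac12Z^2U_0, &&[m(u)\operatorname{Re}q(u)]\doteq-\tfrac12KZU_0,\\
&[\langle|\hat ku|^2\rangle]=K\langle|\hat kv|^2\rangle, &&[\mu\ell]\doteq[m(u)]\doteq0 .
\end{aligned}
$$

We insert these into Eq. (A1), add Eq. (A6), and use $Z=2c_0ABK/\Delta$. The result is

$$
[H_4]+\tfrac12[\{\Phi,H_3\}]\doteq H_{c',Kb}(v),
$$

with $c'$ given by Eq. (5). The omitted polynomial in $m$ and $\mu$ has the field $-i(\sigma_0+\sigma_1\hat k/n)v$, with real $\sigma_0,\sigma_1=O(1+\|v\|^2)$.

*Definition of $\Psi$.* Put $\Psi(\psi)=G_\theta\tilde v$. The angles $\theta$ are determined by $\psi$ only up to shifts $\theta'$ with $\theta'_0\pm n\theta'_1\in2\pi\mathbb Z$. Such a $G_{\theta'}$ commutes with every field of type $(j,l)$ with $j+l$ even. This includes complex conjugation, $\phi_2$ and $\phi_3$. Hence $\Psi$ is well defined and commutes with all $G_\theta$.

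We now return to the prescribed values of $A$ and $B$. This changes the coefficients by $O(r/a)$, and the field $V_{c',Kb}$ by $\tilde O(r^4/a)$. Equation (A4) then gives Eq. (7), with

$$
\lambda_0=-\dot\theta_0+\Omega a^2+\tilde O(ar).
$$

As functions of $\psi$, the quantities $\theta_0$, $n\theta_1$ and $J_\pm/a^2$ have first derivatives $O(1/a)$ and second derivatives $O(1/a^2)$. Since $V_{c,b}=\tilde O(a^3)$ and $\varphi=2\theta_0$, Eq. (9) follows.

Finally, regard $\Psi$ as a function of $\psi^\circ$ and of these four quantities. Its part linear in $\psi^\circ$ is $C\psi^\circ+Se^{i\varphi}\overline{\psi^\circ}$, up to an operator of norm $\tilde O(r/a)$. Its quadratic and cubic parts carry the factors $a^{-1}$ and $a^{-2}$. Differentiation with respect to the four quantities does not increase the order of any part, because $\hat k/n$ is bounded. The chain rule gives Eq. (8). ∎

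## B. Proof of Theorem 1

We write $x\lesssim y$ if $x\le\rho^{p\varepsilon}y$ for large $\rho$, with an absolute $p$. This absorbs constants and powers of $\log M$. The notation is used finitely many times, and we choose $\varepsilon$ so that $p\varepsilon<1/4$ in every case.

*A martingale estimate.* Let $\mathcal M(z)$ be an adapted real-linear map from $E_n$ to $\mathbb C$, or to $E_{n'}$ with $n'\le n$. Suppose that its norm is at most a constant $x$. Then

$$
\max_{z\le1}\Big\|\int_0^z\mathcal M\,d\xi\Big\|\le\rho^{2\varepsilon}x \tag{B1}
$$

outside an event of probability $\exp(-\rho^{2\varepsilon})$.

To see this, note that by Bernstein's inequality the norm $\|\cdot\|$ is at most twice the maximum over a grid of $O(M)$ points. In particular $\mathbb E\|\xi(1)\|^2=O(\log M)$. At each grid point, the real and imaginary parts of the integral have quadratic variation at most $x^2\,\mathbb E\|\xi(1)\|^2$. The exponential martingale inequality and a union bound give Eq. (B1).

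We use Eq. (B1) a bounded number of times. The event on which all these bounds hold is called the good event.

*The linearized evolution.* Apply Lemma 1 to the $j$th step of Lemma 2, on the space $E_{n_j}$, with $a=a_j$ and $r=r_j=\rho^\varepsilon a_{j+1}$. We denote the resulting objects by $\mathcal D_j$, $\Psi_j$, $\mathcal B_j$ and $\varphi_j$. By the choice of amplitudes,

$$
r_j^4/a_j\lesssim\rho^{-1},\qquad r_j^2/a_j\lesssim\rho^{-3},\qquad r_j/a_j\lesssim\rho^{-4}.
$$

Put $\psi^0=\psi$ and $\psi^j=\Psi_j(\psi^{j-1})$. The map $\mathcal R_j$ has a bounded derivative within distance one of $\mathcal D_j$. By Eq. (8) and induction,

$$
\|\psi^j-\mathcal R_j\cdots\mathcal R_1\psi\|\lesssim\rho^{-3} \tag{B2}
$$

whenever $\psi^j$ is defined. Since $\mathcal R_j\mathcal T_jv=v$, all the $\psi^j$ are defined at $z=0$. They satisfy the inequalities defining the sets $\mathcal D_j$ with a factor $1/2$ to spare, and $\|\psi^4(0)-s\|\lesssim\rho^{-3}$.

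Let $\tau$ be the first $z$ at which one of these inequalities becomes an equality. All processes below are stopped at $\min(\tau,1)$.

Let $c^j$ and $b_j$ be the coefficients after $j$ steps. Let $\chi^j(z)$ be the integral from $0$ to $z$ of the sum of the pairs $(\lambda_0,\lambda_1)$ of the first $j$ steps. Because $\Psi_j$ commutes with $G_\theta$, its derivative carries $i(\lambda_0+\lambda_1\hat k)\psi^{j-1}$ to $i(\lambda_0+\lambda_1\hat k)\psi^j$. Itô's formula and Eqs. (7) and (8) therefore give

$$
d\psi^j=\big[V_{c^j,b_j}(\psi^j)-i(\dot\chi^j_0+\dot\chi^j_1\hat k)\psi^j+\epsilon_j\big]dz+\mathcal M_j\,d\xi, \tag{B3}
$$

$$
\|\epsilon_j\|\lesssim\rho^{-1},\qquad \|\mathcal M_j-\mathcal B_j\cdots\mathcal B_1\|\lesssim\rho^{-4}.
$$

The Itô correction is included in $\epsilon_j$. Its norm is at most $\|D^2(\Psi_j\circ\dots\circ\Psi_1)\|\,\mathbb E\|\xi(1)\|^2\lesssim\rho^{-5}$.

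We have $c^4=0$ and $b_4=Fb$. By Bernstein's inequality, the operators $e^{\pm iFb\hat k^2z}$ have norm at most $e^{F|b|n^2}$. Put $\chi=\chi^4$. Integrating Eq. (B3) with $j=4$, we find on the good event that

$$
\big\|e^{iFb\hat k^2z}G_\chi\psi^4-s-\tilde\zeta(z)\big\|\lesssim\rho^{-1},\qquad \|\tilde\zeta(z)\|\lesssim1, \tag{B4}
$$

where

$$
\tilde\zeta(z)=\int_0^ze^{iFb\hat k^2z'}G_\chi\mathcal B_4\cdots\mathcal B_1\,d\xi .
$$

*The trajectory stays in the domains.* On the good event, Eq. (B4) gives $\|\psi^4\|=O(a_5)$. For $j\le3$ we have $\|\psi^j\|=O(a_{j+1})$, because $\psi^j\in\mathcal D_{j+1}$. The map $u\mapsto Cu+Se^{i\varphi}\bar u$ has a bounded inverse, so Eq. (8) yields

$$
\|(\psi^{j-1})^\circ\|=O(a_{j+1})=o(r_j).
$$

The first two terms of the drift in Eq. (B3) conserve $J_\pm$. On $\mathcal D_j$ we have $DJ_\pm=O(a_j)$ and $D^2J_\pm=O(1)$. By Itô's formula and Eq. (B1), the change in $J_\pm(\psi^{j-1})$ is $\lesssim a_j$, which is $o(a_jr_j)$. No inequality can thus become an equality, and $\tau>1$ on the good event.

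*The covariance of the noise.* On the modes of $E_{n-4}$, the operator $\mathcal B_j\cdots\mathcal B_1$ acts as $\eta\mapsto\alpha_j\eta+\beta_j\bar\eta$, with scalars $\alpha_j$ and $\beta_j$. Put

$$
\varphi_5=-2\chi_0,\qquad \vartheta_j=\varphi_j-\varphi_{j+1},\qquad x_j=|\alpha_j|^2+|\beta_j|^2,\qquad y_j=2\alpha_j\beta_je^{-i\varphi_{j+1}} .
$$

Then $x_0=1$ and $y_0=0$, and Eq. (6) gives

$$
x_j=K_jx_{j-1}+Z_j\operatorname{Re}y_{j-1},\qquad y_j=e^{i\vartheta_j}\big(C_j^2y_{j-1}+S_j^2\bar y_{j-1}+Z_jx_{j-1}\big).
$$

Hence $x_4-F$ and $y_4$ are fixed trigonometric polynomials in $\vartheta_1,\dots,\vartheta_4$ without constant term. The quadratic covariations of $\tilde\zeta$ are

$$
d\big[\tilde\zeta_k,\overline{\tilde\zeta_{k'}}\big]=\delta_{k,k'}\frac NM\,x_4\,dz,\qquad d\big[\tilde\zeta_k,\tilde\zeta_{k'}\big]=\delta_{k,-k'}\frac NM\,y_4\,e^{2iFbk^2z}dz. \tag{B5}
$$

The map $G_\theta$ increases $\varphi_j$ by $2\theta_0$. By Eq. (B3), the drift of $\varphi_j$ is therefore $D\varphi_j\cdot V_{c^{j-1},b_{j-1}}-2\dot\chi_0^{j-1}$, up to an error $\lesssim1$. Equation (9) shows that the drift of $\vartheta_j$ is $2\Omega_ja_j^2$, up to an error $\lesssim a_ja_{j+1}$. The coefficient of $d\xi$ in $d\vartheta_j$ has norm $\lesssim1$.

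Let $e^{i\Theta}$ be a monomial of $x_4-F$ or $y_4$, and let $j$ be the smallest index that occurs in it. The drift of $\Theta$ is a nonzero constant multiple of $a_j^2$, up to an error $\lesssim a_ja_{j+1}$. We apply Itô's formula to $e^{i\Theta}$, divide by this constant drift, and use Eq. (B1). This gives

$$
\max_{z\le1}\Big|\int_0^ze^{i\Theta}dz'\Big|\lesssim a_{j+1}/a_j\le\rho^{-4}.
$$

After an integration by parts, the same bound holds with the weight $e^{2iFbk^2z'}$, uniformly in $k$.

Let $\Gamma(z)$ be the covariation matrix of the real and imaginary parts of the $\tilde\zeta_k$, and let $\Gamma_0$ be $FN/2M$ times the identity. By Eq. (B5), $\Gamma$ is block diagonal, with blocks corresponding to the pairs $\{k,-k\}$. On the good event we conclude that

$$
(1-\rho^{-3})\Gamma_0<\Gamma(1)<\Gamma_1,\qquad \Gamma_1=(1+\rho^{-3})\Gamma_0 . \tag{B6}
$$

*Completion to a Gaussian vector.* Let $\sigma$ be the smallest of $1$, $\tau$, and the first $z$ at which $\Gamma(z)<\Gamma_1$ fails. The matrix $\Gamma(z)$ increases with $z$, so $\sigma=1$ on the good event.

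On an extension of the probability space, let $\zeta'$ be conditionally Gaussian given $\xi$, with mean zero and covariance $\Gamma_1-\Gamma(\sigma)$. For every real vector $\eta$, the process $\exp(i\eta\cdot\tilde\zeta+\frac12\eta\cdot\Gamma\eta)$ stopped at $\sigma$ is a bounded martingale. Therefore

$$
\mathbb E\,e^{i\eta\cdot(\tilde\zeta(\sigma)+\zeta')}=e^{-\eta\cdot\Gamma_1\eta/2}\;\mathbb E\,e^{i\eta\cdot\tilde\zeta(\sigma)+\eta\cdot\Gamma(\sigma)\eta/2}=e^{-\eta\cdot\Gamma_1\eta/2}.
$$

It follows that

$$
\zeta=(1+\rho^{-3})^{-1/2}\,e^{-iFb\hat k^2}\big(\tilde\zeta(\sigma)+\zeta'\big)
$$

has exactly the Gaussian law stated in the theorem.

On the good event, Eq. (B6) bounds the conditional covariance of $\zeta'$ by $2\rho^{-3}\Gamma_0$. The grid argument used for Eq. (B1) gives $\|\zeta'\|\lesssim\rho^{-3/2}$, outside a further event of probability $\exp(-\rho^{2\varepsilon})$.

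Combining this with Eqs. (B2) and (B4) at $z=1$, we find that the left-hand side of Eq. (13) is $\lesssim\rho^{-1}$, and hence at most $\rho^{-1/2}$. The total probability of the excluded events is $O(\exp(-\rho^{2\varepsilon}))$, which is less than $\exp(-\rho^\varepsilon)$ for large $\rho$. ∎
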